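\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\haterr}{\widehat{\mathcal{E}}}
\newcommand{\hatcov}{\widehat{\mathcal{P}}}
\newcommand{\he}{\hat\epsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{\textbf{Sharp Model-Free Guarantees for Threshold-based Auto-labeling}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Threshold-based auto-labeling (TBAL) builds a labeled dataset in rounds. Each round trains a model, chooses a confidence threshold on human-labeled validation data, and lets the model label everything above it. The guarantee of Vishwakarma, Lin, Sala and Vinayak for this procedure depends on the Rademacher complexity of the model class and on a minimum coverage per round. We show that, for the same algorithm, neither is needed. At constant confidence and total coverage, the error of the region auto-labeled in $k$ rounds exceeds its validation error by $O(\sqrt{k/m})$, where $m$ is the number of validation points in that region. This holds for every model class and has no logarithmic factor, although the validation data are reused adaptively. A variance-sensitive refinement shows that $O(k/\epsilon)$ validation points keep the error below twice a tolerance $\epsilon$. Both rates are attained by TBAL itself, and the refined bound is sharp over the threshold rules that it covers.
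\end{abstract}

\section{Introduction}

Supervised learning needs large labeled datasets, and human annotation is often their main cost. Auto-labeling systems reduce this cost by letting a model label the points on which it is confident. In \emph{threshold-based auto-labeling} (TBAL), a human-labeled validation set decides how much confidence is enough. The system removes the points it has labeled, requests more training labels, retrains, and repeats on the rest.

Vishwakarma, Lin, Sala and Vinayak \cite{VLSV} gave the first analysis of this workflow. In their main result \cite[Theorem 3.2]{VLSV}, the price of a finite validation set is a weighted average over rounds of terms of order
\begin{equation}\label{eq:old}
\frac1{p_0}\Bigg(\mathfrak R_{n_v^{(i)}}(\mathcal H^{T,g})+\sqrt{\frac{\log(8k/\delta)}{n_v^{(i)}}}\Bigg).
\end{equation}
Here $k$ is the number of rounds, $n_v^{(i)}$ is the number of validation points left in round $i$, and $\mathfrak R$ is the Rademacher complexity of the thresholded model class. Every round is assumed to label at least a fraction $p_0$ of the remaining region. The bound is vacuous for classes rich enough to fit the validation set, and a single unproductive round makes $p_0$ zero.

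\begin{tcolorbox}[colback=gray!8!white]
\textbf{Goal.} Determine how much validation data TBAL needs, without changing the algorithm and without restricting its models.
\end{tcolorbox}

The obstacle is data reuse. A threshold is chosen after looking at all remaining validation points, including those that fall below it. These survivors are therefore not a fresh sample in the next round, and the next model depends on the threshold.

\medskip\noindent\textbf{Our Contributions.}
\begin{itemize}
\item We prove \textbf{error and coverage bounds with no complexity term and no $p_0$} (Theorem~\ref{thm:main}). They hold at all rounds simultaneously and become tighter when the validation error is small.
\item When the coverage assumption of \cite{VLSV} does hold, we \textbf{replace \eqref{eq:old} by $O\big(\sqrt{\log(e/\delta)/(p_0n)}\big)$}, where $n$ is the initial validation size, for any number of rounds (Theorem~\ref{thm:p0}).
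\item We give \textbf{matching lower bounds} for the validation term of Theorem~\ref{thm:main} (Lemmas~\ref{lem:lower1} and~\ref{lem:lower2}).
\end{itemize}

Two insights follow. Validation cost is no reason to prefer a simple model class. On the other hand, rounds have a price: in the worst case each one requires order $1/\epsilon_a$ validation labels at error tolerance $\epsilon_a$.

\section{Threshold-Based Auto-Labeling Algorithm}

\subsection{Problem Setup}

\textbf{Notation.} Let $P$ be a distribution of pairs $(x,y)\in\cX\times\mathcal Y$. This includes the deterministic labels $y=f^*(x)$ of \cite{VLSV}. The pool consists of $N$ i.i.d.\ draws from $P$, whose labels are hidden until queried. The validation set consists of $n$ further independent labeled draws. Suppose that the first $k$ rounds auto-label $N_a$ pool points, $M_a$ of them wrongly. The \emph{auto-labeling error} and the \emph{coverage} are
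\[
\haterr=M_a/N_a,\qquad \hatcov=N_a/N .
\]
Logarithms are natural and all maps are measurable. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change between occurrences.

\subsection{Description of the algorithm}

TBAL \cite[Algorithm 1]{VLSV} starts by querying $n_s$ random pool points and sets $\cX_1=\cX$. Round $i$ has four steps.
\begin{enumerate}
\item Train a classifier $h_i$ with a confidence score $g_i:\cX\to\mathbb R$. Write $\cX_i(t)=\{x\in\cX_i:g_i(x)\ge t\}$.
\item Among the scores of the validation points in $\cX_i$, let $t_i$ be the smallest \emph{acceptable} one. If there is none, let $t_i=\infty$.
\item Use $h_i$ to label the unqueried pool points in $R_i=\cX_i(t_i)$. Set $\cX_{i+1}=\cX_i\setminus R_i$.
\item Query $n_b$ of the remaining pool points and append them to the training list.
\end{enumerate}
If the pool runs out, the last batch is smaller, and we formally continue with empty batches. At most $q=n_s+(k-1)n_b$ labels are used to train $h_1,\dots,h_k$.

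\medskip\noindent\textbf{Models and queries.} We allow $(h_i,g_i)$ to be any function of the training list, the earlier thresholds, and auxiliary randomness independent of the data. Empirical risk minimization (ERM) over any class, with any confidence function, is a special case. As in \cite{VLSV}, the query strategy sees the validation data only through the thresholds.

We obtain better pool terms for \emph{shortlist strategies} with factor $\kappa\ge1$. These rank the remaining pool points by a score determined by the current model, breaking ties by i.i.d.\ uniform marks attached to the points. They keep the first $\kappa n_b$ points, or all if fewer remain, and choose the batch using only this shortlist and auxiliary randomness. Uncertainty sampling and the margin-random strategy used in \cite{VLSV} are of this kind.

\medskip\noindent\textbf{Threshold rules.} Let $N_t$ be the number of validation points in $\cX_i(t)$, and let $e_t$ be the fraction of them that $h_i$ misclassifies. The \emph{standard rule} \cite[Algorithm 2]{VLSV} has a tolerance $\epsilon_a$ and parameters $n_0\ge1$, $C_1\ge0$. Taking the usual standard deviation of the estimated error, it accepts $t$ when
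\begin{equation}\label{eq:rule}
N_t\ge n_0\quad\text{and}\quad e_t+C_1\sqrt{e_t(1-e_t)/N_t}\le\epsilon_a .
\end{equation}
Our upper bounds use only two properties of the rule.
\begin{itemize}
\item[(A1)] Given the models and earlier thresholds, whether $t$ is acceptable depends only on $t$ and the multiset of labeled validation points in $\cX_i(t)$.
\item[(A2)] Suppose that $t$ is acceptable and $t'<t$ is another candidate score. If no misclassified validation point in $\cX_i$ has score in $[t',t)$, then $t'$ is acceptable.
\end{itemize}
Rule \eqref{eq:rule} always satisfies (A1). It satisfies (A2) when $\epsilon_a\le1/2$, since adding correct points increases $N_t$ and does not increase $e_t$. The same is true if the factor $1/N_t$ is omitted from the square root.

\section{Theoretical Analysis}

\textbf{Error Definitions.} After $k$ rounds, the auto-labeled region and its mislabeled part are
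\[
R=\bigcup_{i\le k}R_i,\qquad G=\bigcup_{i\le k}\{(x,y):x\in R_i,\ h_i(x)\ne y\}.
\]
The population coverage is $p=P(R)$ and the population error is $\err=P(G)/p$, with $0/0=0$. Let $m$ and $S$ be the numbers of validation points in $R$ and $G$. The validation error is $\he=S/m$. It is a weighted average of the validation errors of the rounds, so $\he\le\epsilon_a$ under the standard rule. We suppress the dependence of these quantities on $k$.

For $\delta\in(0,1)$, and with $1/0=\infty$, define
\[
L=\log\frac{\log(en/m)}{\delta},\qquad
\Lambda=k\log\Big(e\min\Big\{\frac1{\he},\,1+\frac{\he m}{k}\Big\}\Big)+L .
\]
For a shortlist strategy let $\Gamma=\log(2k/\delta)$. For any other query strategy let $\kappa=1$ and $\Gamma=q\log(N+1)+\log(2k/\delta)$.

\begin{theorem}[Overall Auto-Labeling Error and Coverage]\label{thm:main}
Assume (A1) and (A2). With probability at least $1-\delta$, the following hold simultaneously for all $k\ge1$, whenever the denominators are nonzero:
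\begin{equation}\label{eq:main}
\haterr\le\underbrace{\he\vphantom{\Bigg(}}_{(a)}
+\underbrace{C\Bigg(\sqrt{\frac{\he\Lambda}{m}}+\frac{\Lambda}{m}\Bigg)}_{(b)}
+\underbrace{C\Bigg(\sqrt{\frac{\he\,\Gamma}{N_a}}+\frac{\Gamma+\kappa q}{N_a}\Bigg)}_{(c)},
\qquad \err\le (a)+(b),
\end{equation}
\begin{equation}\label{eq:cov}
\hatcov\ge p-C\Bigg(\sqrt{\frac{p\,\Gamma}{N}}+\frac{\Gamma+\kappa q}{N}\Bigg),
\qquad
p\ge\frac mn\Bigg(1-C\sqrt{\frac{k+L}{m}}\Bigg).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:simple}
On the same event, for all $k$ with $m\ge1$ and all $\gamma\in(0,1]$,
\[
\err\le\he+C\sqrt{\frac{k+L}{m}},\qquad
\err\le(1+\gamma)\he+C\,\frac{k\log(e/\gamma)+L}{\gamma m}.
\]
\end{corollary}

\noindent\textbf{Discussion.} The three terms of \eqref{eq:main} play the same roles as those of \cite[Theorem 3.2]{VLSV}. Term (a) is at most $\epsilon_a$ under the standard rule. Term (b) is the cost of a finite validation set and replaces \eqref{eq:old}. It involves only observed counts. When $m$ is a constant fraction of $n$, we have $L=\log(1/\delta)+O(1)$. Taking $\gamma=1$ shows that $m\ge C(k+L)/\epsilon_a$ gives $\err\le2\epsilon_a$.

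Term (c) is the cost of a finite pool. For fixed $k$ and $q$ and constant coverage, it vanishes as unlabeled data are added. Our pool terms are free of the model class, but they are not always smaller than those of \cite{VLSV}, which do not involve $q$. A loss of order $q/N$ in coverage is unavoidable in general, because queried points in $R$ are not auto-labeled.

The next result allows a direct comparison with \eqref{eq:old}, under the assumption made there.

\begin{theorem}[Rounds with Guaranteed Coverage]\label{thm:p0}
Assume (A1) and fix $p_0\in(0,1)$. With probability at least $1-\delta$, for every $k$ such that $P(R_i)\ge p_0P(\cX_i)$ for all $i\le k$,
\[
\err\le\he+C\sqrt{\frac{\log(e/\delta)}{p_0\,n}} .
\]
\end{theorem}

Compared with \eqref{eq:old}, the Rademacher complexity and the dependence on $k$ disappear. The factor $1/p_0$ becomes $1/\sqrt{p_0}$, and the shrinking count $n_v^{(i)}$ becomes $n$.

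The idea behind both theorems is as follows. A union bound over the $k$ thresholds would cost $k\log n$. Suppose instead that we are told the masses of the regions $R_i$ to precision $s$, which costs only about $k\log(1/(ks))$. By (A1), we can then recompute each threshold \emph{exactly} while inspecting only $R_i$ and an overshoot of mass $s$. Outside the overshoots, the validation data are fresh when they are used. The overshoots have total mass at most $ks$, and we treat them in the same way at precision $s/2$. The masses shrink geometrically while the costs grow linearly, so the deviations can be summed.

Without a coverage assumption, the dependence on $k$ is real.

\begin{lemma}[Lower Bound for the Standard Rule]\label{lem:lower1}
For each $C_1\ge0$ there is $c=c(C_1)>0$ with the following property. Let $k\ge1$, $\epsilon_a\in(0,1/4]$ and $n\ge64kn_0$. There are a distribution with deterministic labels, a class of $k$ hypotheses, a confidence function and an ERM learner such that, after $k$ rounds of TBAL with rule \eqref{eq:rule}, with probability at least $c$,
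\[
p\ge c,\qquad m\ge cn,\qquad \err=\epsilon_a+\sqrt{\epsilon_ak/n}+k/n .
\]
\end{lemma}

For constant $\epsilon_a$, this matches the first bound of Corollary~\ref{cor:simple}. For $64kn_0\le n\le k/\epsilon_a$ it gives $\err\ge3\epsilon_a$, so the sample size $k/\epsilon_a$ cannot be reduced by more than a constant factor either.

\subsection{Linear Classifier Setting}

Let $x$ be uniform on the unit ball of $\mathbb R^d$. Let $h_i(x)=\operatorname{sign}\langle w_i,x\rangle$ and $g_i(x)=|\langle w_i,x\rangle|$ with $\|w_i\|_2=1$. Realizability is not needed.

\begin{corollary}\label{cor:linear}
Use the standard rule with $\epsilon_a\le1/2$ and a shortlist strategy. With probability at least $1-\delta$, for all $k$ with $m,N_a\ge1$,
\begin{align*}
\haterr&\le\epsilon_a+C\Bigg(\sqrt{\frac{k+L}{m}}+\sqrt{\frac{\log(2k/\delta)}{N_a}}+\frac{\kappa q}{N_a}\Bigg),\\
\hatcov&\ge1-\min_{i\le k}t_i\sqrt{4d/\pi}-C\Bigg(\sqrt{\frac{\log(2k/\delta)}{N}}+\frac{\kappa q}{N}\Bigg).
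\end{align*}
\end{corollary}

In \cite[Corollary 3.4]{VLSV}, each deviation term carries a factor $\sqrt d$. Here the dimension enters only through the geometric term, which is the same as theirs.

\medskip\noindent\textbf{Tightness of the Bounds.} We return to the general setting. Lemma~\ref{lem:lower1} matches term (b) when the logarithm in $\Lambda$ is bounded. Otherwise that logarithm, with both arguments of its minimum, is forced by the hypotheses of Theorem~\ref{thm:main}.

\begin{lemma}[Lower Bound for General Rules]\label{lem:lower2}
There is an absolute constant $M_0$ with the following property. Let $k\ge2$, $n\ge1$ and $\epsilon\in(0,1)$ satisfy $\min\{1/\epsilon,\epsilon n/k\}\ge M_0$. There are a distribution, a learner and a rule satisfying (A1) and (A2) such that, after $k$ rounds, $m=n$, $\E[\he]\le2\epsilon$ and
\[
\E[\err-\he]\ge c\sqrt{\frac{\epsilon k}{n}\log\min\Big\{\frac1\epsilon,\frac{\epsilon n}{k}\Big\}} .
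\]
\end{lemma}

The right side has the order of term (b) at $\he=\epsilon$ and constant $\delta$. The rule in this lemma is not \eqref{eq:rule}. We do not know whether \eqref{eq:rule} itself incurs the logarithm in this intermediate range.

\section{Related Works}

The closest work is \cite{VLSV}, whose algorithm and performance measures we adopt. Vishwakarma et al.\ \cite{Colander} increase the coverage of TBAL by learning the confidence function. Our theorems cover learned confidence functions if they are fitted on data kept apart from the validation set. They do not cover splitting one set afresh in each round, as is done there.

For a fixed model, guarantees without a complexity term are well known. Examples are selective classification \cite{GE}, probably approximately correct labeling \cite{CIZ}, and conformal labeling \cite{Huang}. Adaptive conformal selection \cite{ACS} permits model updates. It controls the expected proportion of false selections by restricting the information that the procedure may use. Yang et al.\ \cite{Yang} study sequences of thresholds calibrated on survivors, and use a fresh fold after each refit. Our results concern the realized error of unmodified TBAL, which uses one validation set and inspects all of its survivors in every round.

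Each threshold is the score of a validation point, so TBAL can be viewed as an ordered sample compression scheme of size $k$ \cite{LW}. Generic bounds then give a deviation of order $\sqrt{k\log n/n}$ \cite{GHS}, as do description-length arguments for holdout reuse \cite{Dwork}. Hanneke and Kontorovich showed that the logarithm is necessary for general schemes \cite{HK18}. It can be removed for \emph{stable} schemes \cite{BHMZ,HK21}. This scheme is not stable, because deleting a validation point that defines no threshold can move a threshold. Lemma~\ref{lem:lower2} shows that the logarithm-free Bernstein bound of \cite{HK21} in fact fails under (A1) and (A2).

Our proofs borrow several ideas. Revealing a sample through adaptively chosen regions goes back to Fraser's statistically equivalent blocks \cite{Fraser}. Summing over resolutions is chaining \cite{Dudley}, which Asadi, Abbe and Verd\'u \cite{AAV} combined with information bounds. Poissonization is standard, and Lemma~\ref{lem:thin} is a variant of the stable compression argument of \cite{BHMZ}. The main new step is Lemma~\ref{lem:chain}, which chains exact replays of the algorithm that inspect successively less data.

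\section{Conclusion and Future Work}

The validation cost of TBAL is governed by the number of rounds and not by the complexity of its models. At constant confidence and coverage, its worst-case excess error is of order $\sqrt{k/m}$, and order $k/\epsilon_a$ validation points keep the error within twice the tolerance. Our results are theoretical, and we have not optimized the constants. Practical constants, and the intermediate logarithm for rule \eqref{eq:rule}, are left for future work.

\newpage
\appendix
\section*{Supplementary Material}

Section~\ref{sec:defs} sets up the replay construction. Section~\ref{sec:general} proves Theorem~\ref{thm:main} and then its supporting lemmas. The remaining subsections prove Theorem~\ref{thm:p0}, the corollaries and the lower bounds.

\section{Definitions and Notation}\label{sec:defs}

Attach an independent uniform mark $u\in[0,1]$ to every data point. Let $\mu$ be the resulting law on $\cZ=\cX\times\mathcal Y\times[0,1]$, and regard all regions as subsets of $\cZ$. Write $\eta(E)$ for the number of validation points in $E$. Thus $m=\eta(R)$, $S=\eta(G)$ and $p=\mu(R)$.

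In all arguments about the validation set, we condition on the labeled pool and the auxiliary randomness. Then $h_i$, $g_i$ and $\cX_i$ are functions of $t_1,\dots,t_{i-1}$. We call any such object of round $i$ \emph{predictable}.

For the analysis we may append a \emph{fixed round}, in which $R_i$ is an arbitrary predictable subset of $\cX_i$. Its score is the indicator of that subset, its threshold is $1$, and it inspects no data. This section and Lemma~\ref{lem:chain} allow such rounds.

\paragraph{Positions.} Let $r_i=\mu(R_1\cup\dots\cup R_i)$ and $r_0=0$. Order $\cX_i$ by decreasing $g_i$, breaking ties by the marks. For $z\in\cX_i$ put
\[
\pi_i(z)=r_{i-1}+\mu\{z'\in\cX_i: z'\text{ precedes }z\}.
\]
This order has no ties of positive mass. By the probability integral transform, $\pi_i$ maps $\mu$ restricted to $\cX_i$ to Lebesgue measure on $[r_{i-1},1]$. Also,
\begin{equation}\label{eq:pos}
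\pi_i\le r_i\ \text{ on }R_i,\qquad \pi_i\ge r_i\ \text{ on }\cX_{i+1}.
\end{equation}

\paragraph{Profiles.} Let $s\le1$ be a power of $2$. The \emph{profile} of the run at precision $s$ is $a=(a_1,\dots,a_k)$, where $a_i=s\lceil r_i/s\rceil$. Define
\[
U_i=\{z\in\cX_i:\pi_i(z)\le a_i\},\qquad V_i=\bigcup_{j\le i}U_j,\qquad
O_i=\{z\in\cX_i:a_i-s<\pi_i(z)\le a_i\}.
\]
By \eqref{eq:pos},
\begin{equation}\label{eq:over}
R_i\subseteq U_i,\qquad U_i\setminus R_i\subseteq O_i,\qquad \mu(O_i)\le s .
\end{equation}
Profiles are nondecreasing. If $ks\le\beta/4$, the number of possible profiles of runs with $p\le\beta$ is therefore at most
\begin{equation}\label{eq:count}
\binom{\lceil\beta/s\rceil+k}{k}\le\Big(\frac{2e\beta}{ks}\Big)^k .
\end{equation}

\paragraph{Replays.} Fix any nondecreasing sequence $a$ of multiples of $s$. The \emph{$a$-replay} runs the algorithm, except that round $i$ considers only candidate scores $t$ with $r_{i-1}+\mu(\cX_i(t))\le a_i$. Fixed rounds are unchanged. We define $\pi_i,U_i,V_i$ for the replay by the formulas above, using the given $a$. Two facts will be used.
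\begin{itemize}
\item[(R1)] Every candidate considered in round $i$ has $\cX_i(t)\subseteq U_i$. By (A1), the replay can compute $t_i$ from the earlier thresholds and the points in $U_i$. By induction, each predictable object of round $i$, including $V_i$, is determined by the points in $V_{i-1}$.
\item[(R2)] If $a$ is the profile of the true run, the replay equals the true run. Indeed, suppose that they agree before round $i$. If the true $t_i$ is finite, the replay considers it because $r_i\le a_i$, and no smaller score is acceptable. If it is infinite, no score is acceptable in either run.
\end{itemize}
The replay is defined on every finite configuration of points.

\section{Proofs}

\subsection{Proofs for the General Setup}\label{sec:general}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use Lemmas~\ref{lem:chain}--\ref{lem:pool} below. Apply Lemma~\ref{lem:chain} with $A_i=\{h_i(x)\ne y\}$ for all $k\ge1$, $\beta=2^{-j}$ and $\alpha=2^{-l}\beta$ with integers $j,l\ge0$. Give each application failure probability $c\delta2^{-k-l}(j+1)^{-2}$. Apply Lemma~\ref{lem:excess} for all $k$ and $\beta=2^{-j}$, with failure probability $c\delta2^{-k}(j+1)^{-2}$. Apply Lemmas~\ref{lem:errors} and~\ref{lem:pool} with failure probability $\delta/4$ each. For small $c$, all conclusions hold together with probability at least $1-\delta$.

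Fix $k$ with $m\ge1$, and choose $j$ such that $\beta/2<\max\{p,m/n\}\le\beta$. Then $j+1\le2\log(en/m)$. Hence the logarithms of the inverse failure probabilities for this $j$ are at most $C(k+l+L)$ and $C(k+L)$, respectively.

\emph{Step 1: population coverage.} We claim that
\begin{equation}\label{eq:den}
m-np\le C\sqrt{m(k+L)} .
\end{equation}
This is trivial if $np\ge m$ or $k+L\ge m$. Otherwise $n\beta<2m$, and it follows from Lemma~\ref{lem:excess}. This proves the second part of \eqref{eq:cov}.

\emph{Step 2: population error.} We may assume that $\err>\he$. We may also assume that $\Lambda\le cm$, since otherwise term (b) is at least $1$ for large $C$. As $k+L\le\Lambda$, inequality \eqref{eq:den} then gives $np\ge m/2$. Put $w=n\mu(G)$. We claim that
\begin{equation}\label{eq:num}
w\le S+C\big(\sqrt{S\Lambda}+\Lambda\big).
\end{equation}
If the minimum in $\Lambda$ equals $1+S/k$, this follows from Lemma~\ref{lem:errors}. Otherwise $S\ge1$ and $\Lambda=k\log(e/\he)+L$, and we may assume that $w>S$. Choose $l\ge0$ such that $\alpha/2<\mu(G)\le\alpha$. Since $np/w=1/\err<1/\he$ and $m/w<1/\he$,
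\[
2^l=\beta/\alpha\le2\max\{np,m\}/w\le2/\he .
\]
Lemma~\ref{lem:chain} now gives $w-S\le C\sqrt{w\Lambda}$. Solving this quadratic inequality proves \eqref{eq:num}.

Write $S=\he\,np+\he(m-np)$, and note that $\he\sqrt{m\Lambda}\le\sqrt{S\Lambda}$. Then \eqref{eq:den} and \eqref{eq:num} give
\[
np\,\err=w\le np\,\he+C\big(\sqrt{S\Lambda}+\Lambda\big).
\]
Dividing by $np\ge m/2$ proves $\err\le(a)+(b)$.

\emph{Step 3: the pool.} Put $\Delta=\Gamma+\kappa q$. The first inequality of Lemma~\ref{lem:pool} is the first part of \eqref{eq:cov}. It also implies $Np\le2N_a+C\Delta$. Using both inequalities of that lemma, $\mu(G)=\err p$ and $\err\le\sqrt\err$, we get
\[
M_a\le\err N_a+C\big(\sqrt{\err Np\,\Gamma}+\Delta\big)\le\err N_a+C\big(\sqrt{\err N_a\Gamma}+\Delta\big).
\]
Step 2 gives $\err\le2\he+C\Lambda/m$, so
\[
\sqrt{\err\,\Gamma/N_a}\le\sqrt{2\he\,\Gamma/N_a}+C(\Lambda/m+\Gamma/N_a).
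\]
Dividing the bound on $M_a$ by $N_a$ completes the proof of \eqref{eq:main}.
\end{proof}

The first lemma is the core of the argument. It says that the validation set cannot underrepresent a predictable part of the auto-labeled region by much. The two probabilistic tools used in this subsection, Lemmas~\ref{lem:explore} and~\ref{lem:thin}, are proved at its end.

\begin{lemma}[Chaining]\label{lem:chain}
Assume (A1). Fix $k\ge1$, $0<\alpha\le\beta\le1$ and predictable sets $A_1,\dots,A_k$. Let $A=\bigcup_{i\le k}(A_i\cap R_i)$. With probability at least $1-\delta$, if $\mu(A)\le\alpha$ and $p\le\beta$, then
\[
n\mu(A)-\eta(A)\le C\sqrt{n\alpha\big(k\log(e\beta/\alpha)+\log(1/\delta)\big)} .
\]
\end{lemma}

\begin{proof}
\emph{Decomposition.} Using the profile and the sets at precision $s$, define
\[
F_i^s=\big\{z\in A_i\cap\cX_i:\pi_i(z)\le\min\{a_i-s,\ 1-2ks\}\big\}\setminus V_{i-1},
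\qquad F^s=\bigcup_{i\le k}F_i^s .
\]
Since $a_i-s<r_i$, \eqref{eq:pos} gives $F_i^s\subseteq A_i\cap R_i$. When $s$ is halved, $a_i$ does not increase, while $a_i-s$ and $1-2ks$ do not decrease. Hence $F_i^{2s}\subseteq F_i^s$.

Let $z\in(A_i\cap R_i)\setminus F_i^s$. Then $z\in O_i$, or $\pi_i(z)>1-2ks$, or $z\in U_j$ for some $j<i$. In the last case $z\notin R_j$, so $z\in O_j$. The points with $\pi_i(z)>1-2ks$ have total mass at most $2ks$, because $\pi_i$ maps $\mu$ on $R_i$ to Lebesgue measure on $[r_{i-1},r_i]$. Therefore
\begin{equation}\label{eq:rest}
\mu(A\setminus F^s)\le3ks .
\end{equation}

Choose a power of two $s_0$ with $\alpha/8<ks_0\le\alpha/4$, and put $s_j=2^{-j}s_0$. Define disjoint layers
\[
D^0=F^{s_0},\qquad D^j=F^{s_j}\setminus F^{s_{j-1}}\quad(j\ge1).
\]
By \eqref{eq:rest}, they are subsets of $A$ whose masses add up to $\mu(A)$. If $\mu(A)\le\alpha$, then $\mu(D^j)\le v_j:=2^{1-j}\alpha$.

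\emph{One layer.} Fix $j$, write $s=s_j$, and fix a sequence $a$ counted in \eqref{eq:count}. Run the $a$-replay. In it, define $F_i^s$ using $a$, and define $F_i^{2s}$ using the coarser sequence $2s\lceil a_i/(2s)\rceil$. Put $D_i=F_i^s\setminus F_i^{2s}$, or $D_i=F_i^s$ if $j=0$. With $a$ fixed, these sets are predictable, and $D_i\subseteq V_i\setminus V_{i-1}$.

Let $b$ be the first index with $a_b>1-2ks$, or $b=k$ if there is none. Put $W_i=V_i$ for $i<b$ and $W_b=V_{b-1}\cup D_b$. By (R1), the sets $(W_i,D_i)_{i\le b}$ satisfy the hypothesis of Lemma~\ref{lem:explore}.

Suppose now that $a$ is the true profile and $p\le\beta$. By (R2) the replay is the true run, and the coarser sequence is the true profile at precision $2s$. If $i>b$, then
\[
\pi_i\ge r_b>a_b-s\ge1-2ks,
\]
where the last step uses that $a_b$ and $1-2ks$ are multiples of $s$. Thus $D_i=\emptyset$ for $i>b$, and $D^j=\bigcup_{i\le b}D_i$.

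Every point of $W_b$ lies in some $O_i$, or lies in some $R_i$ and has $\pi_i\le1-2ks$. Hence
\[
\mu(W_b)\le\min\{\beta,1-2ks\}+ks\le1-\frac{ks}{2\beta}.
\]
For $\beta>1/2$ the last step is immediate. For $\beta\le1/2$ it follows from $\beta+ks\le5/8$ and $ks/(2\beta)\le1/8$.

Let $H_j=2e\beta/(ks_j)$, so that $H_j\le16e\,2^j\beta/\alpha$. Apply Lemma~\ref{lem:explore} with $v=v_j$ and $\zeta=ks/(2\beta)$, noting that $e\zeta^{-1/2}\le H_j$. A union bound over the at most $H_j^k$ sequences $a$ gives, for $x>0$,
\[
\P\Big(\mu(A)\le\alpha,\ p\le\beta,\ n\mu(D^j)-\eta(D^j)>\sqrt{2nv_jx}\Big)\le H_j^{k+1}e^{-x}.
\]

\emph{Summation.} Take $x_j=(k+1)\log H_j+\log(2^{j+1}/\delta)$. The failure probabilities add up to at most $\delta$, and
\[
x_j\le C(j+1)\big(k\log(e\beta/\alpha)+\log(1/\delta)\big).
\]
Outside the failure events, $n\mu(A)-\eta(A)\le\sum_{j\ge0}\sqrt{2nv_jx_j}$. The lemma follows because $\sum_j\sqrt{(j+1)2^{-j}}$ converges.
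\end{proof}

\begin{lemma}[Excess Count]\label{lem:excess}
Assume (A1). Fix $k\ge1$ and $\beta\in(0,1]$, and let $y=k+\log(1/\delta)$. With probability at least $1-\delta$, if $p\le\beta$, then $m-np\le C(\sqrt{n\beta y}+y)$.
\end{lemma}

\begin{proof}
We first find a set $V\supseteq R$, determined by $t_1,\dots,t_k$, such that with probability at least $1-\delta/2$, if $p\le\beta$, then
\begin{equation}\label{eq:V}
\mu(V)\le\min\{1,2\beta\},\qquad \eta(V)-n\mu(V)\le C(\sqrt{n\beta y}+y).
\end{equation}
If $\beta>1/2$, take $V=\cZ$. Otherwise take $V=V_k$ at a precision with $\beta/8<ks\le\beta/4$. By \eqref{eq:over}, $p\le\beta$ implies $\mu(V)\le5\beta/4\le5/8$. Apply the upper tail of Lemma~\ref{lem:explore} to each replay, with $W_i=V_i$, $D_i=V_i\setminus V_{i-1}$, $v=2\beta$ and $\zeta=3/8$. By \eqref{eq:count} there are at most $(16e)^k$ profiles, so (R2) and a union bound give \eqref{eq:V}.

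Now append a fixed round with $R_{k+1}=V\setminus R$. Apply Lemma~\ref{lem:chain} to these $k+1$ rounds with failure probability $\delta/2$. Take $A_{k+1}=\cZ$, all other $A_i$ empty, and both mass bounds equal to $\min\{1,2\beta\}$. This gives $n\mu(V\setminus R)-\eta(V\setminus R)\le C\sqrt{n\beta y}$. Adding the second inequality of \eqref{eq:V} proves the lemma.
\end{proof}

\begin{lemma}[Few Errors]\label{lem:errors}
Assume (A2). With probability at least $1-\delta$, for all $k\ge1$,
\[
n\mu(G)\le S+C(\sqrt{Sy}+y),\qquad y=k\log\big(e(1+S/k)\big)+\log(1/\delta).
\]
\end{lemma}

\begin{proof}
For $b\in\{\bot,0,1,\dots\}^k$, define a procedure on any subsample as follows. If $b_i=\bot$, set $t_i=\infty$. Otherwise let $\sigma_i$ be the $(b_i+1)$-th largest score among the misclassified subsample points in $\cX_i$, or $-\infty$ if there are at most $b_i$ such points. Let $t_i$ be the smallest score strictly above $\sigma_i$ among the subsample points in $\cX_i$, or $\infty$ if there is none. The output is the set $G$ defined by these thresholds.

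For the true run, let $b_i=\bot$ if $t_i=\infty$, and otherwise let $b_i$ be the number of validation errors in $R_i$. If $t_i$ is finite, then $\sigma_i$ is the largest score below $t_i$ of a misclassified validation point in $\cX_i$, or $-\infty$. By (A2) and the minimality of $t_i$, no validation point in $\cX_i$ has score in $(\sigma_i,t_i)$.

Let $Q$ contain the $S$ validation points in $G$. For each finite $t_i$, add a validation point of $\cX_i$ with score $t_i$ and, if $\sigma_i$ is finite, a misclassified one with score $\sigma_i$. Then $|Q|\le d:=S+2k$. By induction on $i$, the procedure with this $b$ returns the true thresholds on every subsample containing $Q$. No point outside $Q$ lies in $G$. So for each fixed $b$, Lemma~\ref{lem:thin} applies on the event that $b$ is the true vector.

For given $k$ and $S$, the number of vectors $b$ is at most $\binom dk\le(ed/k)^k$. Use Lemma~\ref{lem:thin} with $x=4k\log(ed/k)+\log(1/\delta)$. Since $(ed/k)^k\ge\binom dk\ge d$, the failure probability for $(k,S)$ is at most $\delta d^{-3}$. Each $d\ge2$ arises from at most $d/2$ pairs, so the total is at most $\delta$. Finally, $d+\sqrt{2dx}+x\le S+C(\sqrt{Sy}+y)$.
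\end{proof}

\begin{lemma}[Pool Counts]\label{lem:pool}
Let $\Delta=\Gamma+\kappa q$. With probability at least $1-\delta$, for all $k\ge1$,
\[
N_a\ge Np-C\big(\sqrt{Np\,\Gamma}+\Delta\big),\qquad
M_a\le N\mu(G)+C\big(\sqrt{N\mu(G)\Gamma}+\Delta\big).
\]
\end{lemma}

\begin{proof}
Here we condition on the validation set and the auxiliary randomness, including the seed indices, and the pool is random. It suffices to treat each $k$ with failure probability $\delta/(2k^2)$. A pool point in $R$ that is not in the training list is auto-labeled, and it is mislabeled exactly when it lies in $G$.

\emph{Arbitrary strategies.} The sets $R$ and $G$ are functions of the training list. There are at most $(N+1)^q$ index lists of length at most $q$. For each list, the other pool points are i.i.d.\ from $\mu$ and independent of the sets that the list produces. Bernstein's inequality and a union bound control their counts in these sets. The listed points change each count and each mean by at most $q$, which gives the claim.

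\emph{Shortlist strategies.} Let $Q$ index the seed points and the points shortlisted in rounds $1,\dots,k-1$, so that $|Q|\le\kappa q$. Let $T$ be the union, over these rounds, of the part of $\cX_{i+1}$ ranked no later than the last shortlisted point. If a shortlist is not full, use all of $\cX_{i+1}$. For an index set $I$ containing the seeds, let $Q_I$ and $T_I$ be the same objects for the run on the sub-pool $I$. For other $I$, put $T_I=\emptyset$.

Points outside $Q$ avoid $T$. By induction on the round, the run on $I$ has the same shortlists, models and thresholds as the full run whenever $I\supseteq Q$. The same holds whenever the points outside $I$ avoid $T_I$. Hence
\[
\{Q=I\}=\{Q_I=I\}\cap\{\text{all points outside $I$ avoid }T_I\}.
\]
So, given $Q$ and its points, the sets $R,G,T$ are fixed and the other points are i.i.d.\ from $\mu(\cdot\mid T^c)$. This law is within total variation distance $\mu(T)$ of $\mu$.

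Lemma~\ref{lem:thin} gives $N\mu(T)\le C\Delta$, except with probability $\delta/(4k^2)$. In that case, for $E\in\{R,G\}$, the number of points outside $Q$ that lie in $E$ is conditionally binomial with mean within $C\Delta$ of $N\mu(E)$. Bernstein's inequality and $|Q|\le\Delta$ finish the proof.
\end{proof}

\begin{lemma}[Exploration]\label{lem:explore}
Suppose that sets $\emptyset=W_0\subseteq W_1\subseteq\dots\subseteq W_b$ and $D_i\subseteq W_i\setminus W_{i-1}$ are chosen recursively for every finite configuration, with $(W_i,D_i)$ determined by the points in $W_{i-1}$. Let $D=\bigcup_iD_i$. Fix $v,x>0$ and $\zeta\in(0,1]$. For $n$ i.i.d.\ points from $\mu$, each of the events
\[
n\mu(D)-\eta(D)>\sqrt{2nvx},\qquad \eta(D)-n\mu(D)>\sqrt{2nvx}+x,
\]
intersected with $\{\mu(D)\le v,\ \mu(W_b)\le1-\zeta\}$, has probability at most $e\,\zeta^{-1/2}e^{-x}$.
\end{lemma}

\begin{proof}
First let $\eta$ be a Poisson process of intensity $n\mu$, with law $\P_*$. Its restrictions to disjoint sets are independent. By induction, given the points in $W_i$, the points outside $W_i$ form a Poisson process of intensity $n\mu$ on the complement. Conditioning successively gives, for every real $\theta$,
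\[
\E_*\exp\big(\theta\eta(D)-(e^\theta-1)n\mu(D)\big)=1 .
\]
Since $e^\theta-1-\theta\ge0$, it follows that
\[
\E_*\big[e^{\theta(\eta(D)-n\mu(D))}\mathbf 1\{\mu(D)\le v\}\big]\le\exp\big(nv(e^\theta-1-\theta)\big).
\]
The right side is the moment generating function of a centered Poisson variable of variance $nv$. The usual Chernoff bounds give $\P_*$-probability at most $e^{-x}$ for each of the two intersected events.

The i.i.d.\ sample has law $\P_*(\cdot\mid\eta(\cZ)=n)$. By Stirling's formula, $\P_*(\eta(\cZ)=n)\ge1/(e\sqrt n)$, and each atom of a Poisson law of mean $\lambda$ is at most $\lambda^{-1/2}$. Let $\Omega$ be an event determined by the points in $W_b$, on which $\mu(W_b)\le1-\zeta$. Given those points, the count outside $W_b$ is Poisson with mean at least $n\zeta$ on $\Omega$. Therefore
\begin{equation}\label{eq:transfer}
\P(\Omega)\le e\sqrt n\,(n\zeta)^{-1/2}\,\P_*(\Omega)=e\,\zeta^{-1/2}\,\P_*(\Omega).
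\end{equation}
Both intersected events are of this form.
\end{proof}

\begin{lemma}[Thinning]\label{lem:thin}
Let $z_1,\dots,z_n$ be i.i.d.\ from $\mu$. For each $I\subseteq[n]$, let $T_I$ be a set determined by $(z_j)_{j\in I}$, and put $T=T_{[n]}$. Suppose that on an event $\Omega$ there is a set $Q$ of at most $d$ indices such that $T_I=T$ for all $I\supseteq Q$ and $z_j\notin T$ for all $j\notin Q$. Then, for $x>0$,
\[
\P\big(\Omega,\ n\mu(T)>d+\sqrt{2dx}+x\big)\le e^{-x}.
\]
\end{lemma}

\begin{proof}
Put $w=d+\sqrt{2dx}+x$. We may assume that $w<n$. Form a set $J$ by including each index independently with probability $\theta\in(0,1)$. Given data in $\Omega\cap\{n\mu(T)>w\}$, the set $J$ misses $Q$ with probability at least $(1-\theta)^d$. In that case $T_{[n]\setminus J}$ has mass above $w/n$ and contains no $z_j$ with $j\in J$. By independence, this last event has probability at most $\E(1-w/n)^{|J|}\le e^{-\theta w}$.

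The probability in the lemma is thus at most $(1-\theta)^{-d}e^{-\theta w}$. Use $-\log(1-\theta)\le\theta+\theta^2/(2(1-\theta))$ and choose $\theta/(1-\theta)=\sqrt{2x/d}$. The bound becomes $e^{-x}$.
\end{proof}

\subsection{Rounds with Guaranteed Coverage}

\begin{proof}[Proof of Theorem~\ref{thm:p0}]
Put $K=\lceil1/p_0\rceil$ and $\tau=\log(e/\delta)/(p_0n)$. We may assume that $\tau\le1$. If
\begin{equation}\label{eq:xi}
n\mu(G)-S\le\xi\quad\text{and}\quad m-np\le\xi
\end{equation}
for some $\xi\ge0$, then $np\,\err\le\he m+\xi\le np\,\he+2\xi$. It therefore suffices to prove \eqref{eq:xi} with $\xi\le Cnp\sqrt\tau$. The coverage assumption gives $\mu(\cX_{i+1})\le e^{-ip_0}$ for $i\le k$.

\emph{The case $k\le K$.} Here $kp_0\le2$, so $p\ge\max\{p_0,kp_0/3\}$. Apply Lemma~\ref{lem:chain} to the error sets, and apply Lemma~\ref{lem:excess}, with $\alpha=\beta=\min\{1,2^lp_0\}$. Do this for all $k\le K$ and $l\ge0$, with failure probabilities $c\delta2^{-k-l}$. The smallest $l$ with $\beta\ge p$ has $\beta\le2p$ and $2^l\le2p/p_0$. Thus \eqref{eq:xi} holds with $\xi=C(\sqrt{npy}+y)$, where
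\[
y=k+l+\log(1/\delta)\le C(p/p_0)\log(e/\delta)=Cnp\,\tau .
\]
This gives $\xi\le Cnp\sqrt\tau$.

\emph{The case $k>K$.} Here $p\ge1-1/e$. Split the rounds into the blocks $[1,K]$ and $(2^lK,2^{l+1}K]$ for $l\ge0$, cutting the last block at $k$. By Lemma~\ref{lem:chain} with $\alpha=\beta=1$ and failure probability $c\delta$, the first block contributes at most $C\sqrt{n(K+\log(1/\delta))}$ to $n\mu(G)-S$.

For every $k'>K$, let $l$ satisfy $2^lK<k'\le2^{l+1}K$. Apply Lemma~\ref{lem:chain} to the first $k'$ rounds, with $A_i$ the error set for $i>2^lK$ and empty otherwise. Take $\beta=1$, $\alpha=e^{-2^l}$ and failure probability $c\delta2^{-k'}$. The block with index $l$, complete or not, then contributes at most
\[
C\sqrt{n\,e^{-2^l}\big(4^lK+\log(1/\delta)\big)} .
\]
Summing over $l$ gives $n\mu(G)-S\le C\sqrt{n(K+\log(1/\delta))}$.

Finally, $m-np=n\mu(\cX_{k+1})-\eta(\cX_{k+1})$. Append a fixed round with $R_{k+1}=\cX_{k+1}$, and apply Lemma~\ref{lem:chain} to this set. Take $\beta=1$, $\alpha=e^{-kp_0}$ and failure probability $c\delta2^{-k}$. Since $k(1+kp_0)e^{-kp_0}\le CK$, we get $m-np\le C\sqrt{n(K+\log(1/\delta))}$. Both bounds are at most $Cnp\sqrt\tau$. For small $c$, the failure probabilities add up to at most $\delta$.
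\end{proof}

\subsection{Simplified Bounds and Linear Classifiers}

\begin{proof}[Proof of Corollary~\ref{cor:simple}]
For the first bound, we may assume that $k+L\le m$. Since $\he\log(e/\he)\le1$, we have $\he\Lambda\le k+L$. Also,
\[
\frac\Lambda m\le\frac km\log\Big(e\Big(1+\frac mk\Big)\Big)+\frac Lm\le C\sqrt{\frac{k+L}m}.
\]
For the second bound, term (b) is at most $\gamma\he/2+C'\Lambda/(\gamma m)$ for an absolute constant $C'\ge1$. For $\theta\in(0,1]$ and $z\ge0$ we have $\log(1+z)\le\log(1/\theta)+\theta z$. Hence $\Lambda\le k\log(e/\theta)+\theta\he m+L$. Take $\theta=\gamma^2/(2C')$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
The density of $\langle w_i,x\rangle$ is at most the ratio of the volumes of the unit balls in dimensions $d-1$ and $d$. This ratio is at most $\sqrt{(d+1)/(2\pi)}\le\sqrt{d/\pi}$. Since $\cX_{k+1}\subseteq\{|\langle w_i,x\rangle|<t_i\}$ for every $i\le k$, we get $p\ge1-\min_it_i\sqrt{4d/\pi}$, as in \cite{VLSV}.

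Now apply Theorem~\ref{thm:main}, and bound term (b) as in the preceding proof. The ratios $\Gamma/N_a$ and $\Gamma/N$ are at most their square roots unless they exceed $1$, in which case the corresponding claim is trivial.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:lower1}]
Let $\rho=\epsilon_a+\sqrt{\epsilon_ak/n}+k/n$, so that $\rho<1/3$. Let $\cX=\{0,\dots,k\}\times[0,1]$. Block $0$ has mass $1/2$, each other block has mass $1/(2k)$, and the distribution is uniform within blocks. The label is $2$ on block $0$ and on a fraction $\rho$ of each other block. It is $1$ elsewhere.

The $k$ hypotheses all predict $1$ outside a null set. The $i$-th has confidence $1$ on block $i$ and $0$ elsewhere. All of them minimize the empirical risk almost surely, and the learner returns the $i$-th in round $i$.

Let $n_i$ be the number of validation points in block $i\ge1$. Let $\Omega$ be the event that block $0$ has more than $n/4$ validation points. On $\Omega$, the threshold $0$ is never acceptable. So $R$ is a union of blocks other than block $0$, and $\err=\rho$ whenever $p>0$. By Chebyshev's inequality,
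\[
\P(\Omega^c)\le4/n\le1/16,\qquad \P\big(n_i\notin[n/(4k),\,n/k]\big)\le8k/n\le1/8 .
\]

Condition on block counts for which $\Omega$ holds and $n_i$ lies in this range. Then $n_i\ge n_0$, and the number $S_i$ of errors in block $i$ is binomial with parameters $n_i$ and $\rho$. Put $y=\epsilon_an_i$. The mean of $S_i$ is at most $y+\sqrt y+1$, and its variance is at least $y/2$. Rule \eqref{eq:rule} accepts block $i$ whenever $S_i\le\max\{0,y-C_1\sqrt y\}$.

If $y$ exceeds a large enough $y_0(C_1)\ge1$, this level is at most $\sqrt2(C_1+2)$ standard deviations below the mean. The Berry--Esseen theorem then bounds the probability of acceptance below by a positive constant depending only on $C_1$. If $y\le y_0$, then
\[
\P(S_i=0)\ge e^{-2\rho n_i}\ge e^{-2(y_0+\sqrt{y_0}+1)}.
\]

Let $Z$ be the fraction of the $k$ blocks that are accepted and have $n_i\ge n/(4k)$, with $Z=0$ outside $\Omega$. We have shown that $\E Z\ge c'$ for some $c'=c'(C_1)>0$. Since $Z\le1$, we get $\P(Z\ge c'/2)\ge c'/2$. On that event, $p\ge c'/4$, $m\ge c'n/8$ and $\err=\rho$.
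\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower2}]
Let $x$ be uniform on $[0,1]$, with a constant true label. Put
\[
K=\lfloor k/2\rfloor,\qquad\lambda=\epsilon n/K,\qquad
M=\big\lfloor\min\{1/(4\epsilon),\sqrt\lambda\}\big\rfloor,\qquad
\ell=\lambda-\sqrt{\lambda\log M}.
\]
By choosing $M_0$ large, we may assume that $M$ is large. Note that $\ell\ge0$.

Divide $[0,1]$ into $K$ equal blocks. Each block begins with $M$ consecutive \emph{cells}. A cell consists of a \emph{marker} of length $1/n$ followed by a \emph{test interval} of length $\lambda/n$. The cells fill at most half of the block. Call a cell \emph{light} if its marker contains a validation point and its test interval contains at most $\ell$ validation points. We spend two rounds on each block. If $k$ is odd, the last round is idle.

\emph{First round.} The score is $2-x$ on the cells of the block and $0$ elsewhere. The model is correct exactly on the test intervals of the block. The score of a point $x$ is acceptable if and only if two conditions hold. First, $x$ lies in one of these test intervals. Second, counting only validation points up to $x$, no cell of the block up to and including that of $x$ is light.

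This rule satisfies (A1). To check (A2), move right from an acceptable point without meeting an error. The new point lies in a test interval. Every marker passed is empty, so the new cells are not light. Adding points to the test interval of the old cell cannot make it light. So the new point is acceptable.

Select the cell after the one containing the threshold point. If the threshold is $\infty$, select the first cell, and if the point lies in the last cell, select none. No cell before the selected one is light. The selected test interval therefore has at most $\ell$ points, since otherwise its last point would be acceptable. If a light cell exists, then a cell is selected, and the marker points of the light cell remain for the next round.

\emph{Second round.} The score is $1$ on the block and $0$ elsewhere. The model is wrong on the selected test interval and outside the block, and correct on the rest. This model is determined by the previous threshold. Only the score $1$ is acceptable. Property (A1) is clear, and (A2) holds because every point of score $0$ is misclassified. All remaining validation points of the block enter $R$ in this round, so in the end $m=n$.

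\emph{A light cell is likely.} Under the Poisson law $\P_*$, the cells are independent. Let $\Phi$ be the standard normal distribution function. By the Berry--Esseen theorem and $\sqrt\lambda\ge M$, each cell is light with probability at least
\[
(1-e^{-1})\big(\Phi(-\sqrt{\log M})-C/M\big)\ge M^{-2/3}
\]
for large $M$. The cells of one block have mass at most $1/2$. By \eqref{eq:transfer}, the probability that the block has no light cell in the actual sample is at most $e\sqrt2\exp(-M^{1/3})\le1/2$.

\emph{The excess error.} The markers of a block contain $M$ validation points in expectation. The selected test interval contributes a nonnegative amount to $n\mu(G)-S$, and at least $\sqrt{\lambda\log M}$ when a light cell exists. Since $M\le\sqrt\lambda$, each block contributes in expectation at least
\[
\tfrac12\sqrt{\lambda\log M}-M\ge\tfrac14\sqrt{\lambda\log M}.
\]
Its expected contribution to $S$ is at most $M+\lambda\le2\lambda$. Since $\err\ge\mu(G)$ and $\he=S/n$,
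\[
\E[\he]\le2\epsilon,\qquad
\E[\err-\he]\ge\frac{K\sqrt{\lambda\log M}}{4n}=\frac14\sqrt{\frac{\epsilon K\log M}{n}} .
\]
Finally, $K\ge k/3$ and $\log M\ge c\log\min\{1/\epsilon,\epsilon n/k\}$.
\end{proof}

\end{document}
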